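# Shared Tails: Optimal Audits for Tail-Risk Comparisons under Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Two predictors evaluated under selective labels are scored on the same hidden outcomes. Bounding their tail risks one at a time discards this link and does not say how many outcomes must be recovered to tell them apart. Here we determine, up to logarithmic factors, the cost of certifying the difference between two tail risks at any fixed odds-ratio sensitivity level. The results cover conditional value-at-risk and every spectral risk with bounded weights, arbitrary covariates and label costs, and the standard binary losses. The answer is a modulus: the largest change in the risk difference caused by moving every hidden-outcome probability by about one standard error, computed as though the whole budget were spent at that covariate value. No adaptive audit can guarantee a shorter interval. With a logarithmically larger budget, a two-round audit attains the modulus up to an absolute constant, in finite samples and locally around every compatible law. One round can be exponentially more expensive. The risk difference is neither smooth nor convex, but we show that it is affine, to within a multiple of the modulus, on the laws that a pilot leaves open. The same analysis gives sharp population comparisons and a fully polynomial approximation scheme for them.

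## 1 Introduction

A tail-risk assessment usually serves a choice between two models. A lender may ask whether a new default predictor makes smaller worst errors than the one in use. Repayment is recorded only for past approvals [1], so the answer depends on outcomes that are missing and costly to recover. The lender needs to know whether the records settle the comparison and, if not, which labels to buy and how many.

Mansouri [2] derived sharp bounds on the conditional value-at-risk (CVaR) of one predictor when hidden and observed outcome odds differ by at most a factor $\Gamma$. That work orders two predictors when their intervals are disjoint, a rule that left 83 of 120 comparisons unresolved in its masking study at the true sensitivity level. The rule can miss an ordering that is already identified. Suppose that covariates are constant, half of the labels are observed, one third of those are ones, and $\Gamma=2$. Under Brier loss, the CVaR of the worst half lies in $[0.36,0.54]$ for the forecast $1/5$ and in about $[0.33,0.48]$ for the forecast $1/4$. These intervals overlap, yet the second forecast is better by at least $0.03$ under every compatible law.

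Two problems are left open in [2]. One is to bound the risk difference under a single hidden-outcome law. The other is to treat finite audits, since the knapsack allocation there fixes one predictor and one cutoff and takes audited contributions as known exactly. The problems are hardest together. Most of the uncertainty in two similar predictors cancels, and an efficient audit must preserve that cancellation even though each risk is a kinked function of the unknown law.

**Contributions.**

1. **Sharp population comparisons.** The loss distributions of two predictors can be pushed apart exactly as far as constraints on pairs of cutoffs allow. This gives the sharp interval for their risk difference (Section 3).
2. **Polynomial-time computation.** A dynamic program approximates both endpoints to any accuracy, although the underlying problem is nonconvex (Section 4).
3. **Optimal finite audits.** Our main result identifies the shortest interval that an adaptive audit can guarantee, up to a factor depending on $\Gamma$ and on a logarithm of the precision. One two-round design attains it around every compatible law, and the second round is necessary in general (Section 5).

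**Positioning.** Comparisons under a common hidden law are known for confusion-matrix metrics [3] and for risks that are linear in the labels [4]. Two-point moduli describe the estimation of linear and certain nonlinear functionals when the sampling scheme is given [5, 6]. Active evaluation chooses the scheme by minimizing an asymptotic variance [7, 8]. To our knowledge, no earlier result gives matching finite-sample bounds over all adaptive designs for a difference of tail risks. Appendix D gives further detail.

## 2 Tail-Risk Comparisons under Selective Labels

### 2.1 Target population and sensitivity model

We use the model of [2]. Covariates $X$ take values in a standard Borel space $\mathcal X$. The outcome $Y\in\{0,1\}$ is observed with probability $\pi(X)>0$, and $p(x)$ is the outcome probability among observed cases. The outcome probability $q(x)$ among hidden cases satisfies

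$$\underline p:=\frac{p}{p+\Gamma(1-p)}\le q\le\frac{\Gamma p}{1-p+\Gamma p}=:\overline p,\qquad 1\le\Gamma<\infty .$$

Let $\mathcal Q$ be the set of measurable *kernels* $q$ that obey these bounds everywhere, and let $P^q$ be the corresponding full-data law. Write

$$\mu(dx)=(1-\pi(x))P_X(dx),\qquad v=p(1-p),\qquad r=\overline p-\underline p .$$

The historical observed law is treated as known, except in Section 4.2.

### 2.2 Risks and loss structure

Fix predictors $f,g$ with losses $L_f=\ell(f(X),Y)$ and $L_g=\ell(g(X),Y)$ in $[0,1]$. The *profile* of a kernel is the pair of survival curves

$$Z_q=(F_q,G_q),\qquad F_q(s)=P^q(L_f>s),\quad G_q(t)=P^q(L_g>t),\qquad s,t\in[0,1].$$

Both curves vanish at $1$.

Let $\psi$ be concave, nondecreasing and $K$-Lipschitz on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. Extend it to $\mathbb R$ with slope $K$ on the left and slope $0$ on the right. The spectral risk [9] of $f$ is $\rho_q(f)=\int_0^1\psi(F_q(s))\,ds$. CVaR with tail fraction $\beta$ is the case $\psi(y)=\min\{y/\beta,1\}$, with $K=1/\beta$. For bounded measurable curves put

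$$D(U,V)=\int_0^1\psi(U(s))\,ds-\int_0^1\psi(V(t))\,dt .$$

Our target is $D(q):=D(Z_q)=\rho_q(f)-\rho_q(g)$.

The label decides whether $L_f$ exceeds $s$ exactly on the set

$$A^f_s=\{x:\min_y\ell(f(x),y)\le s<\max_y\ell(f(x),y)\}.$$

Let $\sigma_f(x)=1$ if $\ell(f(x),1)\ge\ell(f(x),0)$, and $\sigma_f(x)=-1$ otherwise. Then

$$F_{q'}(s)-F_q(s)=\int_{A^f_s}\sigma_f\,(q'-q)\,d\mu ,\tag{1}$$

and likewise for $g$. Put $\mathcal X_+=\{\sigma_f=\sigma_g\}$ and $\mathcal X_-=\{\sigma_f\ne\sigma_g\}$.

**Assumption 1 (Nested losses).** Each of the families $\{A^f_s\}_s$ and $\{A^g_t\}_t$ is a *chain*, that is, totally ordered by inclusion.

We impose this throughout. It holds for all predictors with values in $[0,1]$ when $\ell(c,y)$ is a nondecreasing function of $|c-y|$. This includes Brier, absolute, zero-one and clipped logarithmic loss. It also holds when one of the two labels always has zero loss, as for misclassification with case-specific costs. The two chains need not be related. We assume no smoothness of $p$ or $q$, no loss density and no unique quantile.

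## 3 Sharp Population Comparisons

For one pair of cutoffs, the largest gap between the two curves follows from (1):

$$C(s,t):=\max_{q\in\mathcal Q}\,[F_q(s)-G_q(t)]=F_{\underline p}(s)-G_{\underline p}(t)+\int r\,\big(\sigma_f\mathbf 1_{A^f_s}-\sigma_g\mathbf 1_{A^g_t}\big)_+\,d\mu .$$

In general no single kernel attains all these maxima. The function $C$ nevertheless determines the comparison.

**Theorem 1 (Two-cutoff characterization).** *Let $U,V:[0,1]\to\mathbb R$ vanish at $1$. Some $q\in\mathcal Q$ has $F_q\ge U$ and $G_q\le V$ if and only if*

$$U(s)-V(t)\le C(s,t)\qquad\text{for all }s,t\in[0,1].\tag{2}$$

*Let $\mathsf V(C)$ be the supremum of $D(U,V)$ over bounded measurable curves that vanish at $1$ and satisfy (2). Then*

$$\Delta(f,g):=\max_{q\in\mathcal Q}D(q)=\mathsf V(C),$$

*and the compatible risk differences form exactly the interval $[-\Delta(g,f),\Delta(f,g)]$.*

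Each constraint in (2) involves only two values. Feasible pairs are therefore closed under pointwise minima and maxima, a property that also drives the audit theorem. Appendix A gives the proof.

## 4 Computing and Using Comparison Certificates

### 4.1 Computation

**Theorem 2 (Approximation scheme).** *If $\mathcal X$ has $N$ cells and $\varepsilon\in(0,1]$, a kernel with $D(q)\ge\Delta(f,g)-\varepsilon$ can be found with $O(N^3K^2/\varepsilon^2)$ arithmetic operations and evaluations of $\psi$.*

The algorithm sweeps the two chains together and remembers one cumulative mass (Appendix B).

### 4.2 Outer certificates and decisions

Predictor $f$ has lower risk under every compatible law exactly when $\Delta(f,g)<0$. In a finite candidate class, the worst-case regret of $f$ is $\max_g\Delta(f,g)$, so Theorem 2 also supports minimax-regret selection.

When the historical law is estimated, only $C$ is needed. Each $C(s,t)$ is an envelope of the kind for which [2] constructs locally robust scores. Any estimate with $|\widehat C-C|\le e$ everywhere gives the outer bound

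$$\Delta(f,g)\le\mathsf V(\widehat C+e)\le\Delta(f,g)+4Ke .\tag{3}$$

If the sharp interval contains both signs, the comparison requires additional labels.

## 5 Resolving Comparisons through Finite Audits

### 5.1 The audit modulus

An *audit* repeatedly selects a covariate value $x$, pays $\kappa(x)$, and sees an independent $\mathrm{Bernoulli}(q(x))$ label. The cost $\kappa$ is measurable, finite and bounded away from zero. Selection and stopping may be randomized and may depend on all earlier labels. A *round* is a batch selected before any of its labels is seen.

For $\mathcal N\subseteq\mathcal Q$, let $\mathsf W(B,\delta;\mathcal N)$ be the infimum of the lengths $L$ for which some audit has the following two properties at every $q\in\mathcal N$:

- its expected cost is at most $B$;
- with probability at least $1-\delta$, it reports an interval of length at most $L$ that contains $D(q)$.

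The competing audit may be tailored to $\mathcal N$ and need not be valid outside it.

For $\tau>0$ define

$$w_\tau=\min\{r,\sqrt{\tau v\kappa}\},\qquad \omega_\tau(\mathcal N)=\sup\{D(q')-D(q''):q',q''\in\mathcal N,\ |q'-q''|\le w_\tau\}.$$

At $\tau=1/B$, the quantity $\sqrt{\tau v(x)\kappa(x)}$ is about the standard error obtained by spending all of $B$ at $x$. The *audit modulus* $\omega_\tau$ is thus a sensitivity analysis that grants this accuracy at every covariate value at once.

To localize the guarantee, fix a tolerance $\varepsilon\in(0,1]$ and set

$$w=w_\tau,\qquad W(E)=\int_E w\,d\mu,\qquad\zeta=\frac{\varepsilon}{2K},\qquad J=\lceil\log_2(1/\zeta)\rceil .$$

Measure the distance between pairs of curves by

$$d\big((U,V),(U',V')\big)=\max\left\{\sup_s\frac{|U(s)-U'(s)|}{W(A^f_s)+\zeta},\ \sup_t\frac{|V(t)-V'(t)|}{W(A^g_t)+\zeta}\right\}.$$

The distance between kernels is that between their profiles, and $\mathcal N_R(q)=\{q'\in\mathcal Q:d(q,q')\le R\}$. This convex set contains the laws whose two loss distributions agree with those of $q$ to sampling accuracy. By (1), $|q-q'|\le cw$ implies $d(q,q')\le c$.

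### 5.2 Optimal audit cost

**Theorem 3 (The modulus determines audit precision).** *Fix $\tau>0$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$.*

*(a) For every nonempty $\mathcal N\subseteq\mathcal Q$,*

$$B\le\frac{\log(1/\delta)}{3\Gamma\tau}\quad\Longrightarrow\quad\mathsf W(B,\delta;\mathcal N)\ge\omega_\tau(\mathcal N).$$

*(b) There is a two-round audit of expected cost at most $C_0\Gamma J\log(J/\delta)/\tau$, with $C_0$ an absolute constant, that has the following guarantee. For every $q\in\mathcal Q$, with probability at least $1-\delta$, its interval contains $D(q)$ and has length at most*

$$10\,\omega_\tau(\mathcal N_3(q))+\varepsilon .$$

The ratio of the two budgets does not depend on the predictors, the covariate space, the observation probabilities or the label costs. The tail level enters it only through $\log K$.

**Corollary 1 (Local optimality at equal budget).** *Given $B>0$, run this audit with $\tau=C_0\Gamma J\log(J/\delta)/B$. Its length guarantee at every $q\in\mathcal Q$ is at most*

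$$\varepsilon+C_1\Gamma\sqrt{J(1+\log J)}\;\mathsf W\big(B,\delta;\mathcal N_3(q)\big),$$

*where $C_1$ is an absolute constant.*

The audit therefore competes with any fully sequential procedure that is told both loss distributions to sampling accuracy in advance. Repeating it with doubling budgets and summable failure probabilities gives simultaneously valid intervals, so one may stop as soon as zero is excluded.

Taking $g$ to have constant loss covers a single predictor. If $q^L$ is the kernel that always gives the larger loss of $f$ its least allowed probability, then

$$\omega_\tau(\mathcal Q)=\rho_{q^L+\sigma_fw_\tau}(f)-\rho_{q^L}(f).\tag{4}$$

For CVaR this is the identification width of [2], with the sensitivity range $r$ replaced by $\min\{r,\sqrt{\tau v\kappa}\}$.

### 5.3 The two-round design

Write $\mathcal Q_c=\{q:\underline p+cw\le q\le\overline p-cw\}$. The audit works with the contracted kernel

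$$\tilde q=\underline p+\tfrac w2+\big(1-\tfrac wr\big)(q-\underline p),$$

where $w/r=1$ if $r=0$. It satisfies $\tilde q\in\mathcal Q_{1/2}$ and $|\tilde q-q|\le w/2$.

**Round 1.** A pilot, stratified dyadically along the chains, finds $\bar q\in\mathcal Q_{1/2}$ such that, with high probability,

$$\Big|\int_E\sigma_f(\tilde q-\bar q)\,d\mu\Big|\le\frac{W(E)+\zeta}{6}\quad\text{for all }E=A^f_s\cap\mathcal X_\pm\text{ and }E=A^g_t\cap\mathcal X_\pm .\tag{5}$$

**Chords.** Put $k=\sigma_fw\mathbf 1_{\mathcal X_+}/3$ and $q_u=\bar q+(u-\frac12)k$ for $u\in[0,1]$. Let $m_f(s)$ be the slope of the chord of $\psi$ between $F_{q_0}(s)$ and $F_{q_1}(s)$, taken as zero if these coincide. Define $m_g(t)$ in the same way from $G$, and set

$$a=\sigma_f\mathbf 1_{\mathcal X_+}\Big(\int_0^1m_f(s)\mathbf 1_{A^f_s}\,ds-\int_0^1m_g(t)\mathbf 1_{A^g_t}\,dt\Big),\qquad\Lambda(q')=D(q_0)+\int a\,(q'-q_0)\,d\mu .\tag{6}$$

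**Round 2.** Sample hidden cases at a rate proportional to $|a|(1-w/r)\,w/\kappa$, and form an importance-weighted estimate $\widehat\Lambda$ of $\Lambda(\tilde q)$. Report

$$\widehat\Lambda\pm(5\widehat\omega+\varepsilon/2),\qquad\widehat\omega=\omega_\tau(\mathcal N_2(\bar q)).$$

Neither round buys a label where $r^2\le\tau v\kappa$, whatever the predictors. At those covariates the sensitivity bound is already tighter than anything the budget could establish.

The central step is that $\Lambda$ approximates $D$. The chord error of each risk alone can be far larger than the modulus of their difference. We show that the two errors cancel, by writing their difference exactly as an average of increments of $D$ along $k$ (Proposition C.1).

The first round cannot be omitted.

**Proposition 1 (One round is not enough).** *For every $M\ge2$ there are a finite population, label costs and a spectral risk, with $\Gamma=K=2$, such that the following holds at $\delta=1/4$. Length $1/(800M^5)$ can be guaranteed on $\mathcal Q$ in two rounds at cost $O(\log^2M)$, whereas every one-round audit that guarantees it costs at least $2M$.*

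## 6 Limitations

The audit results take the historical law and $\Gamma$ as given, and they require audited cases to be drawn independently of their outcomes given the covariates. Budgets are expected costs. The two budgets in Theorem 3 differ by a factor $O(\Gamma^2J(1+\log J))$, and we do not know how much of it is necessary. Constants are not optimized, and no experiments are reported. Optimality concerns interval length, so deciding only the sign may sometimes be cheaper.

For CVaR on a finite population, the whole procedure runs in polynomial time (Appendix B). For other spectral risks this is true of the design and the point estimate, but we give no efficient algorithm for the radius $\widehat\omega$. Non-nested losses, nonbinary outcomes and contrasts of three or more predictors remain open.

## 7 Conclusion

A tail-risk comparison should be analyzed under one hidden-outcome law. Its sharp range is then determined by pairs of cutoffs and can be approximated in polynomial time. A finite audit acts as a second, tighter sensitivity model, whose radius at each covariate is the standard error that the full budget could buy there. A pilot and one weighted sample attain the resulting precision up to logarithmic factors at fixed $\Gamma$, and no adaptive audit improves on it.

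## Guide to the appendices

Appendix A proves Theorem 1 and a local version needed for audits. Appendix B treats computation and (3). Appendix C proves the results of Section 5, and Appendix D credits related ideas. Minima $\wedge$, maxima $\vee$ and inequalities between pairs of curves apply pointwise to both curves.

## A Population Identification

### A.1 Obstructions to feasibility

**Lemma A.1.** *Let $\mathcal B=\{q:l\le q\le u\}\subseteq\mathcal Q$, where $l\le u$ are kernels that agree on $\mathcal X_-$. Let $I_s,I'_t$ be nonempty closed intervals, possibly unbounded. Suppose that no $q\in\mathcal B$ has $F_q(s)\in I_s$ and $G_q(t)\in I'_t$ for all $s,t$. Then there are $m,n\ge0$, cutoffs with*

$$A^f_{s_1}\supseteq\dots\supseteq A^f_{s_m},\qquad A^g_{t_1}\supseteq\dots\supseteq A^g_{t_n},$$

*and alternating signs $e_i=e_1(-1)^{i-1}\in\{\pm1\}$, such that*

$$\sum_{i\le m}e_i[F_q(s_i)-y_i]+\sum_{j\le n}e_j[z_j-G_q(t_j)]<0\tag{A.1}$$

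*for all $q\in\mathcal B$, $y_i\in I_{s_i}$ and $z_j\in I'_{t_j}$.*

*Proof.* The set $\mathcal B$ is weakly compact in $L^2(\mu)$, and each constraint is weakly closed by (1). Hence finitely many constraints are already infeasible. List their cutoffs in decreasing order of their sets. Strict separation of a compact convex set from a closed rectangle gives vectors $b,c$ with

$$\Xi(b,c):=\sup_{q,y,z}\Big\{\sum_ib_i[F_q(s_i)-y_i]+\sum_jc_j[z_j-G_q(t_j)]\Big\}<0 .$$

Write $b_{\le i}$ and $c_{\le j}$ for partial sums, with $b_{\le0}=c_{\le0}=0$. The expression in braces is affine and separable in $q(x)$, $y_i$ and $z_j$. The coefficients of $y_i$ and $z_j$ are $-b_i$ and $c_j$. If $x\in\mathcal X_+$ lies in exactly the first $i$ sets for $f$ and the first $j$ sets for $g$, the coefficient of $q(x)$ is $\sigma_f(x)(b_{\le i}-c_{\le j})$. The supremum is finite, so it is attained at the endpoints dictated by the signs of these coefficients.

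For $\lambda\in\mathbb R$ put

$$b_i^\lambda=\mathbf 1\{b_{\le i}>\lambda\}-\mathbf 1\{b_{\le i-1}>\lambda\},$$

and define $c^\lambda$ likewise. Then $(b,c)=\int(b^\lambda,c^\lambda)\,d\lambda$ and

$$b^\lambda_{\le i}-c^\lambda_{\le j}=\mathbf 1\{b_{\le i}>\lambda\}-\mathbf 1\{c_{\le j}>\lambda\}.$$

On passing to $(b^\lambda,c^\lambda)$, every coefficient therefore keeps its sign or becomes zero. One maximizer serves for all $\lambda$, so $\Xi(b,c)=\int\Xi(b^\lambda,c^\lambda)\,d\lambda$. Thus $\Xi(b^\lambda,c^\lambda)<0$ for some $\lambda$.

The nonzero entries of $b^\lambda$ and of $c^\lambda$ alternate between $1$ and $-1$. Both lists start with $1$ if $\lambda\ge0$ and with $-1$ otherwise. Deleting the zero entries gives (A.1). ∎

### A.2 Sharpness

*Proof of Theorem 1.* Condition (2) is clearly necessary. For sufficiency, let $\mathcal B$ consist of the kernels that, on $\mathcal X_-$, equal $\overline p$ where $\sigma_f=1$ and $\underline p$ where $\sigma_f=-1$. Changing any kernel in this way raises $F_q$ and lowers $G_q$, so each $C(s,t)$ is attained in $\mathcal B$.

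Suppose that no kernel has $F_q\ge U$ and $G_q\le V$. Apply Lemma A.1 with $I_s=[U(s),\infty)$ and $I'_t=(-\infty,V(t)]$. A term with sign $-1$ would be unbounded above, so each list has at most one entry, with sign $1$. Read a missing cutoff as $1$. Then (A.1) gives $C(s_1,t_1)<U(s_1)-V(t_1)$, contradicting (2).

Every profile satisfies (2). Conversely, each admissible pair has $D(U,V)\le D(q)$ for the kernel just found, since $\psi$ is nondecreasing. Hence $\sup_qD(q)=\mathsf V(C)$.

By (1) and dominated convergence, $D$ is continuous along weakly convergent sequences. The set $\mathcal Q$ is convex and weakly sequentially compact, so $D(\mathcal Q)$ is a compact interval. Exchanging $f$ and $g$ gives its lower endpoint. ∎

### A.3 Minima and maxima of nearby profiles

A pointwise minimum of profiles need not be a profile. It can, however, be bracketed by nearby profiles.

**Lemma A.2.** *Let $q^1,\dots,q^N\in\mathcal Q_{1/3}$ agree on $\mathcal X_-$. Let $Z=(U,V)$ be formed from their profiles by finitely many operations $\wedge$ and $\vee$, and suppose $d(Z,Z_{q^i})\le R$ for all $i$. Then there are $q',q''\in\mathcal Q_{1/3}$, with profiles within distance $2R$ of $Z$, such that*

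$$F_{q'}\ge U\ge F_{q''},\qquad G_{q'}\le V\le G_{q''} .$$

*Proof.* For fixed $s,t$, an upper bound on $U(s)-V(t)$ is preserved by $\wedge$ and $\vee$. Therefore

$$U(s)-V(t)\le\max_i\,[F_{q^i}(s)-G_{q^i}(t)].\tag{A.2}$$

Put $h_s=R(W(A^f_s)+\zeta)$ and $h'_t=R(W(A^g_t)+\zeta)$. Let $\mathcal B$ contain the kernels in $\mathcal Q_{1/3}$ that agree with the $q^i$ on $\mathcal X_-$. It suffices to find $q'\in\mathcal B$ whose curves lie in

$$I_s=[U(s),U(s)+2h_s],\qquad I'_t=[V(t)-2h'_t,V(t)].$$

If there is none, Lemma A.1 applies. In (A.1), use the endpoints $U(s_i)$ and $V(t_j)$ for terms of sign $1$, and the opposite endpoints for terms of sign $-1$. Let $q$ be any of $q^1,\dots,q^N$.

In the first sum, a term of sign $-1$ is at least $h_{s_i}$, and a term of sign $1$ is at least $-h_{s_i}$. Since $h_{s_i}$ is nonincreasing in $i$, each term of sign $-1$ compensates for the term that follows it. The second sum behaves in the same way.

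If $e_1=-1$, the left side of (A.1) is therefore nonnegative. If $e_1=1$, it is at least

$$F_q(s_1)-U(s_1)+V(t_1)-G_q(t_1),$$

with a missing cutoff read as $1$. By (A.2) this is nonnegative for one of the $q^i$. Both cases contradict (A.1), so $q'$ exists. Exchanging $f$ and $g$ gives $q''$. ∎

## B Algorithms and Stability

*Proof of Theorem 2.* Fix the kernel on $\mathcal X_-$ as in the proof of Theorem 1. For each of the $n\le N$ cells of $\mathcal X_+$, put $\nu_x=\mu(\{x\})r(x)$. Let $\xi_x\in[0,\nu_x]$ be the mass given to the larger loss beyond its minimum. Call $x$ *full* if $\xi_x=\nu_x$ and *empty* if $\xi_x=0$.

Order these cells in two ways, with initial segments $P_i$ and $P'_j$, so that every $A^f_s\cap\mathcal X_+$ is some $P_i$ and every $A^g_t\cap\mathcal X_+$ is some $P'_j$. Grouping cutoffs gives

$$D=\sum_{i=0}^n\varphi_i(\xi(P_i))-\sum_{j=0}^n\gamma_j(\xi(P'_j)),$$

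where the $\varphi_i$ and $\gamma_j$ are nondecreasing and together contain $O(N)$ translates of $\psi$.

Rounding each $\xi_x$ down to a multiple of $\upsilon=\varepsilon/(2KN)$ changes $D$ by at most $\varepsilon$. We may thus round the capacities down and maximize over multiples of $\upsilon$. Among the maximizers, choose one with the largest $\sum_i\xi(P_i)$. It has the following property.

$(*)$ If $x$ precedes $y$ in the first order and follows it in the second, then $x$ is full or $y$ is empty.

Otherwise, moving mass $\upsilon$ from $y$ to $x$ would raise some $\xi(P_i)$, lower none of them, and raise no $\xi(P'_j)$.

Consider lattice paths from $(0,0)$ to $(n,n)$. At $(i,j)$, let $x$ and $y$ be the next cells in the two orders. Three moves are allowed:

- advance $i$, declaring $x$ full if $x\notin P'_j$;
- advance $j$, declaring $y$ empty if $y\notin P_i$;
- if $x=y$, advance both and give this cell any allowed mass.

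Every path assigns each cell a mass exactly once. Throughout, the cells of $P_i\setminus P'_j$ are full and those of $P'_j\setminus P_i$ are empty. With $m=\xi(P_i\cap P'_j)$, it follows that

$$\xi(P'_j)=m,\qquad\xi(P_i)=m+\nu(P_i\setminus P'_j).$$

Each term of $D$ can therefore be collected from the state $(i,j,m)$ when its index advances.

Every allocation satisfying $(*)$ arises from a path. Indeed, if neither of the first two moves agrees with it, then $x\notin P'_j$ is not full and $y\notin P_i$ is not empty. Property $(*)$ then forces $x=y$, so the third move applies. Once one index equals $n$, the other can always advance.

The maximum is thus a longest path in an acyclic graph. There are $O(N^2/\upsilon)$ moves of the first two kinds and $O(N/\upsilon^2)$ of the third, which gives the stated bound. ∎

*Proof of (3).* We have $C\le\widehat C+e\le C+2e$. If $(U,V)$ is admissible for $C+2e$, lower $U$ and raise $V$ by $2e$ on $[0,1)$. The new pair is admissible for $C$, and $D$ has fallen by at most $4Ke$. ∎

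**Computing the audit.** On $N$ cells, finding $\bar q$ is a linear feasibility problem, and (6) is explicit. CVaR is a minimum of $O(N)$ affine functions of $q$ [10]. To compute $\widehat\omega$, enumerate the affine pieces of the two subtracted terms in

$$\rho_{q'}(f)+\rho_{q''}(g)-\rho_{q'}(g)-\rho_{q''}(f).$$

What remains is concave and piecewise linear on a polytope, so $O(N^2)$ linear programs suffice.

## C Audit Theory

Every kernel satisfies

$$q(1-q)\ge v/\Gamma,\qquad q(1-p)^2+(1-q)p^2\le\Gamma v .\tag{C.1}$$

For the first bound, write $q=\lambda p/(1-p+\lambda p)$ with $\lambda\in[1/\Gamma,\Gamma]$, so that $q(1-q)=\lambda v/(1-p+\lambda p)^2$. The second follows from $q\le\Gamma p$ and $1-q\le\Gamma(1-p)$.

### C.1 Lower bound for adaptive audits

*Proof of Theorem 3(a).* Suppose that an audit guarantees a length $L<\omega_\tau(\mathcal N)$. Choose $q',q''\in\mathcal N$ with $|q'-q''|\le w$ and $D(q')-D(q'')>L$. By (C.1), the Bernoulli relative entropy at every $x$ satisfies

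$$\mathrm{kl}(q',q'')\le\frac{(q'-q'')^2}{q''(1-q'')}\le\Gamma\tau\kappa .$$

Where $v=0$, the two kernels coincide. By the chain rule, the relative entropy between the two laws of the first $n$ steps is at most $\Gamma\tau B$ for every $n$.

Consider the event that the audit has stopped by step $n$ with an interval of length at most $L$ containing $D(q')$. Such an interval misses $D(q'')$, so the event has probability at most $\delta$ under $q''$. Its limiting probability under $q'$ is at least $1-\delta$. Data processing gives

$$\Gamma\tau B\ge(1-2\delta)\log\frac{1-\delta}{\delta}>\frac13\log\frac1\delta$$

for $\delta\le1/4$, a contradiction. ∎

### C.2 The chord approximation

Fix any $\bar q\in\mathcal Q_{1/2}$, and define $k$, $q_u$, $a$, $\Lambda$ and $\widehat\omega$ as in Section 5.3.

**Proposition C.1.** *Let $q\in\mathcal Q_{1/3}$ equal $\bar q$ on $\mathcal X_-$. Suppose that, for some $z\in[0,\zeta]$,*

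$$\Big|\int_E\sigma_f(q-\bar q)\,d\mu\Big|\le\frac{W(E)+z}6\quad\text{for all }E=A^f_s\cap\mathcal X_+\text{ and }E=A^g_t\cap\mathcal X_+ .$$

*Then*

$$|D(q)-\Lambda(q)|\le2\widehat\omega+\tfrac23Kz .\tag{C.2}$$

*Moreover, $\int|a|\,w\,d\mu\le15\,\widehat\omega$.*

*Proof.* By (1), adding $k$ to a kernel adds to its profile the nonnegative pair $H=(H_f,H_g)$, where

$$H_f(s)=\tfrac13W(A^f_s\cap\mathcal X_+),\qquad H_g(t)=\tfrac13W(A^g_t\cap\mathcal X_+).$$

Write $Z_u=Z_{q_u}=Z_0+uH$. The hypothesis says that $Z_0-z/6\le Z_q\le Z_1+z/6$.

*Step 1: shifts.* Let $Z$ be formed by $\wedge$ and $\vee$ from $Z_q$ and finitely many $Z_u$. We claim that

$$|D(Z+cH)-D(Z)|\le\widehat\omega\qquad\text{for }|c|\le1 .\tag{C.3}$$

The kernels $q$ and $q_u$ lie in $\mathcal Q_{1/3}$, agree on $\mathcal X_-$, and are within distance $1/6$ of $\bar q$. Hence $Z$ is within $1/6$ of $Z_{\bar q}$ and within $1/3$ of each of their profiles. Lemma A.2 gives bracketing kernels $q',q''\in\mathcal Q_{1/3}$ within distance $5/6$ of $\bar q$. Both these kernels and their translates by $ck$ belong to $\mathcal N_2(\bar q)$.

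Put $\Phi(\cdot)=D(\cdot+cH)-D(\cdot)$. Since $\psi$ is concave, $y\mapsto\psi(y+h)-\psi(y)$ is nonincreasing for $h\ge0$ and nondecreasing for $h\le0$. Thus $\Phi$ is monotone in its first curve and oppositely monotone in its second. It follows that $\Phi(Z)$ lies between $D(q'+ck)-D(q')$ and $D(q''+ck)-D(q'')$. Both have absolute value at most $\widehat\omega$, which proves (C.3).

*Step 2: an identity for the chord error.* Extend $\Lambda$ to pairs of curves by

$$\Lambda(U,V)=D(q_0)+\int_0^1m_f\,(U-F_{q_0})\,ds-\int_0^1m_g\,(V-G_{q_0})\,dt .$$

By (1) and Fubini's theorem, $\Lambda(Z_q)=\Lambda(q)$. Let $Z=(Z_q\vee Z_0)\wedge Z_1$.

For continuous $\phi$ on $[0,1]$ and $y\in[0,1]$, splitting each integral at $u=y$ gives

$$\begin{aligned}
\int_0^1\phi\big((y\wedge u)+1-u\big)\,du&=y\,\phi(1)+\int_y^1\phi,\\
\int_0^1\phi\big((y\vee u)-u\big)\,du&=(1-y)\,\phi(0)+\int_0^y\phi,\\
\int_0^1[\phi(y\wedge u)+\phi(y\vee u)]\,du&=\phi(y)+\int_0^1\phi .
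\end{aligned}$$

The first two lines minus the third equal the chord error $y\phi(1)+(1-y)\phi(0)-\phi(y)$.

At each cutoff $s$, write the first curve of $Z$ as $F_{q_0}(s)+yH_f(s)$, and take $\phi(u)=\psi(F_{q_0}(s)+uH_f(s))$. Do the same for the second curve, integrate over cutoffs, and subtract. This yields

$$\begin{aligned}
\Lambda(Z)-D(Z)=\int_0^1\Big\{&D\big((Z\wedge Z_u)+(1-u)H\big)-D(Z\wedge Z_u)\\
{}+{}&D\big((Z\vee Z_u)-uH\big)-D(Z\vee Z_u)\Big\}\,du .
\end{aligned}$$

By (C.3), $|\Lambda(Z)-D(Z)|\le2\widehat\omega$.

The curves of $Z$ and $Z_q$ differ by at most $z/6$, and all chord slopes lie in $[0,K]$. Returning to $Z_q$ therefore changes each of $D$ and $\Lambda$ by at most $Kz/3$. This proves (C.2).

*Step 3: the size of $a$.* The kernels $q^\pm=\bar q\pm(w/6)\operatorname{sign}(a)$, with $\operatorname{sign}(0)=0$, satisfy the hypothesis with $z=0$. Hence

$$\tfrac13\int|a|\,w\,d\mu=\Lambda(q^+)-\Lambda(q^-)\le D(q^+)-D(q^-)+4\widehat\omega\le5\widehat\omega .\qquad∎$$

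### C.3 Sampling along a chain

**Lemma C.2.** *Let $h$ be bounded and measurable, let $\mathcal C$ be a countable chain of measurable sets, and let $\delta'\le1/4$. One round of expected cost $O(\Gamma\log(1/\delta')/\tau)$ estimates the integrals $\int_Eh\tilde q\,d\mu$, $E\in\mathcal C$, so that with probability at least $1-\delta'$ all errors are at most $\frac1{30}\int|h|w\,d\mu$.*

*Proof.* Up to a known function, $h\tilde q$ equals $b(q-p)$, where $b=h(1-w/r)$. Wherever $b\ne0$ we have $w^2=\tau v\kappa>0$. Put $T=\int|b|w\,d\mu\le\int|h|w\,d\mu$. If $T=0$, there is nothing to estimate.

Otherwise let $B_0=3600\,\Gamma/\tau$. Audit the points of a Poisson process with intensity $\lambda\,d\mu$, where

$$\lambda=\frac{B_0|b|w}{T\kappa}.$$

The expected cost is $B_0$. The sum $\sum_{X_i\in E}b(X_i)(Y_i-p(X_i))/\lambda(X_i)$ is unbiased for $\int_Eb(q-p)\,d\mu$ and has independent increments along $\mathcal C$. By (C.1), its variance is at most

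$$\int_{b\ne0}\frac{\Gamma vb^2}{\lambda}\,d\mu=\frac{\Gamma T^2}{B_0\tau}=\Big(\frac T{60}\Big)^2 .$$

By Kolmogorov's maximal inequality, the largest error over $\mathcal C$ exceeds $T/30$ with probability at most $1/4$.

Repeat this independently an odd number of times, at least $8\log(1/\delta')$, and take the median for each $E$. By Hoeffding's inequality, a majority of the repetitions are accurate on all of $\mathcal C$ with probability at least $1-\delta'$. The medians are then accurate too. ∎

### C.4 Attaining the modulus

*Proof of Theorem 3(b).* We use Lemma C.2 a total of $4J+5$ times, each with $\delta'=\delta/(4J+5)$. This gives the stated cost, and all the estimates are accurate with probability at least $1-\delta$. We work on that event.

*The pilot.* Treat each of the four chains in (5) separately, at first with rational cutoffs only. For $0\le j\le J$, let $E_j$ be the union of its members with $W(E)\le2^{-j}$. This union is countable and nested, so $W(E_j)\le2^{-j}$. Apply Lemma C.2 to the chain with $h=\sigma_f\mathbf 1_{E_j}$.

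For a member $E$, use the largest $j\le J$ with $W(E)\le2^{-j}$. Then $E\subseteq E_j$ and $2^{-j}\le2(W(E)+\zeta)$. The corresponding estimate of $\int_E\sigma_f\tilde q\,d\mu$ has error at most $2^{-j}/30$.

Fix a sequence that is dense in $\mathcal Q_{1/2}$ in $L^1(\mu)$. Let $\bar q$ be its first element that matches every estimate, in all four chains, to within the corresponding $2^{-j}/24$. If there is none, take its first element. This choice is measurable. A match exists on our event, because any kernel within $2^{-J}/120$ of $\tilde q$ in $L^1(\mu)$ qualifies. Consequently

$$\Big|\int_E\sigma_f(\tilde q-\bar q)\,d\mu\Big|\le\frac{2^{-j}}{12}\le\frac{W(E)+\zeta}6 .$$

The indicators of $A^f_s$ and $A^g_t$ are right-continuous in the cutoff, so dominated convergence gives (5) for all cutoffs.

In particular $d(\tilde q,\bar q)\le1/3$. Since $d(q,\tilde q)\le1/2$, we obtain $d(q,\bar q)<1$. Therefore

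$$\widehat\omega\le\omega_\tau(\mathcal N_3(q)),\qquad|D(q)-D(\tilde q)|\le\widehat\omega .\tag{C.4}$$

*The region $\mathcal X_-$.* Let $q^\circ$ equal $\tilde q$ on $\mathcal X_+$ and $\bar q$ on $\mathcal X_-$. Put $k'=\sigma_fw\mathbf 1_{\mathcal X_-}/6$. The kernels $q^\circ$ and $q^\circ\pm k'$ lie in $\mathcal N_2(\bar q)$. Since $\sigma_g=-\sigma_f$ on $\mathcal X_-$, (1) and (5) give

$$F_{\tilde q}\le F_{q^\circ+k'}+\zeta/6,\qquad G_{\tilde q}\ge G_{q^\circ+k'}-\zeta/6 .$$

Hence $D(\tilde q)\le D(q^\circ+k')+K\zeta/3$. In the same way, $D(\tilde q)\ge D(q^\circ-k')-K\zeta/3$. Thus

$$|D(\tilde q)-D(q^\circ)|\le\widehat\omega+K\zeta/3 .\tag{C.5}$$

*The region $\mathcal X_+$.* Proposition C.1 applies to $q^\circ$ with $z=\zeta$. Also $\Lambda(q^\circ)=\Lambda(\tilde q)$, because $a$ vanishes on $\mathcal X_-$. Combining (C.2), (C.4) and (C.5) gives

$$|D(q)-\Lambda(\tilde q)|\le4\widehat\omega+K\zeta=4\widehat\omega+\varepsilon/2 .$$

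*The second round.* Conditionally on the pilot, apply Lemma C.2 with $h=a$ and $\mathcal C=\{\mathcal X\}$. By Proposition C.1, $|\widehat\Lambda-\Lambda(\tilde q)|\le\widehat\omega/2$. The reported interval therefore contains $D(q)$. Its length is $10\widehat\omega+\varepsilon$, and (C.4) completes the proof. ∎

*Proof of Corollary 1.* Put $\tau_0=\log(1/\delta)/(3\Gamma B)$ and $m=\lceil\sqrt{\tau/\tau_0}\,\rceil$, so that $w_\tau\le mw_{\tau_0}$. The set $\mathcal N=\mathcal N_3(q)$ is convex. Dividing a segment into $m$ equal parts and using Theorem 3(a) gives

$$\omega_\tau(\mathcal N)\le m\,\omega_{\tau_0}(\mathcal N)\le m\,\mathsf W(B,\delta;\mathcal N).$$

Finally, $\tau/\tau_0\le3C_0\Gamma^2J(1+\log J)$. ∎

*Proof of (4).* If $|q'-q''|\le w$, then $F_{q'}(s)\le F_{q''}(s)+W(A^f_s)$ and $F_{q''}\ge F_{q^L}$. By monotonicity and concavity,

$$\psi(F_{q'}(s))-\psi(F_{q''}(s))\le\psi\big(F_{q^L}(s)+W(A^f_s)\big)-\psi(F_{q^L}(s)).$$

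The pair $(q^L+\sigma_fw,\,q^L)$ gives equality at every $s$. ∎

### C.5 Necessity of the pilot

*Proof of Proposition 1.* One cheap cell will determine which of $M$ expensive cells matters.

*Population.* Let $\ell(c,y)=cy$, $\Gamma=2$ and $h=1/(100M^2)$. Cells $0,\dots,M$ have $\pi=p=1/2$, so that $\theta_j=3q(j)-1$ ranges over $[0,1]$.

- Cell $0$ has hidden mass $12Mh$, label cost $M^{-2}$ and $f=g=1$.
- Cell $j\ge1$ has hidden mass $3h/M$, label cost $1$ and $f=g=1-\frac{2j-1}{2M}$.

Put $y_j=4Mh\,\theta_0+\frac hM\sum_{l=1}^j\theta_l$ and $b_i=i/(8M)$. Add fully observed cells, each with $Y=1$ and one predictor equal to zero, so that for $i=1,\dots,2M$ the curves on $[1-\frac i{2M},1-\frac{i-1}{2M})$ are

$$F_q=b_i+y_{\lfloor i/2\rfloor}+h\mathbf 1\{i\text{ even}\},\qquad G_q=b_i+y_{\lfloor i/2\rfloor}+h\mathbf 1\{i\text{ odd}\}.$$

Each added mass is nonnegative. Indeed, $b_i-b_{i-1}=12.5Mh\ge10Mh+h$, and the fixed contribution of any partly hidden cell is at most $10Mh$. The total mass used is below $0.7$. Give the remainder zero loss.

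*Risk.* Put $z_j=(4j-2)h$. Let $\psi$ be continuously differentiable, with $\psi''=-1/(2Mh)$ on each interval $b_i+z_{\lceil i/2\rceil}+[0,h]$ and $\psi''=0$ elsewhere. Its slope falls by $1$ in total, so the normalization $\psi(0)=0$, $\psi(1)=1$ gives $0\le\psi'\le2$.

The arguments in block $i$ meet only the $i$th curved interval. With $T_j(y)=(1-|y-z_j|/h)_+$, the function $\psi(b_i+y+h)-\psi(b_i+y)$ therefore has derivative $-T_{\lceil i/2\rceil}(y)/(2M)$ on the relevant range. Summing over blocks gives

$$D=\text{constant}-\frac1{4M^2}\sum_{j=1}^M\int_{y_{j-1}}^{y_j}T_j(y)\,dy .$$

*Two rounds.* Let $R=h/(4M^3)$, so that the target length is $R/2$. Since $y_M-y_0\le h$, at most one $T_j$ is nonzero on $[y_0,y_M]$. Also $|T_j(y_j)-T_j(y_{j-1})|\le1/M$. Differentiation gives

$$\sum_{l\ge1}|\partial D/\partial\theta_l|\le2R,\qquad|\partial D/\partial\theta_0|\le4MR .$$

A pair in the modulus changes $\theta_l$ by at most $\frac32\sqrt{\tau\kappa(l)}$, so $\omega_\tau(\mathcal Q)\le9R\sqrt\tau$. Theorem 3(b) with $\sqrt\tau=1/360$ and $\varepsilon=R/4$ gives length $R/2$ at cost $O(\log^2M)$.

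*One round.* Fix $j\ge1$, choose $\theta_0$ so that $y_0=z_j$, and set all other coordinates to zero. Switching $\theta_j$ to $1$ changes $D$ by at least $3R/4$. By the argument of Appendix C.1, the expected number of labels from cell $j$ is at least $\mathrm{kl}(\frac34,\frac14)/\mathrm{kl}(\frac13,\frac23)>2$. In one round these expectations do not depend on $q$, so summing over $j$ gives cost at least $2M$. ∎

## D Connections to Related Approaches

The model and the two questions studied here come from Mansouri [2], whose Appendix A.5 defines the common-law contrast and whose Section 7 raises finite audits. That paper uses one kernel that is extremal at every cutoff of one predictor. Theorem 1 supplies the replacement needed for two predictors. Guerdan et al. [3] showed that shared uncertainty cancels in comparisons of linear and ratio metrics under selective labels. Kuboyama [4] uses the same cancellation to certify model choice from partial labels when risk is linear.

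Describing precision by a two-point modulus follows Le Cam and Donoho and Liu [5]. Juditsky and Nemirovski [6] obtain near-optimal estimates for functions whose level sets are finite unions of convex sets, which includes CVaR differences on a finite population. Their observation scheme is fixed. Choosing it is a separate problem, since different pairs of convex pieces can call for different designs, and Proposition 1 shows that no fixed design suffices for general spectral risks. Agrawal et al. [14] identify the best of several independently sampled arms under CVaR, with optimality as $\delta\to0$. Their arms share no labels, so the cancellation studied here does not arise.

Several tools in our proofs are standard. The lower bound is the adaptive change-of-measure argument [11]. Lemma C.2 combines Neyman allocation [12] with a maximal inequality and median boosting, and exact minimax designs for unbiased estimation of a total are given in [13]. Lemma A.1 is a cut condition in the spirit of Hoffman's circulation theorem [15]. The monotone allocations in Appendix B are relatives of the up-sets that are extremal for pairs of marginals [16]. The step that links these tools is Proposition C.1, which reduces a nonlinear comparison to one linear estimation problem at the accuracy of its own lower bound.
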